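# Permutation tests for median survival contrasts without assumptions on the pooled median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized permutation tests for median survival times in factorial designs are justified under a regularity condition at the median of the pooled sample, a point that plays no role in the hypothesis. We determine what happens without this condition. The test of Ditzhaus, Dobler and Pauly then has asymptotic size one, for every design and every value of its tuning parameter. For a customary value, this already happens in an additive, uncensored $2\times2$ model with uniform errors. Consistency is governed by a sharp Gaussian threshold, which the recommended version of the test violates at the 5% level in every balanced one-way layout. For a single contrast, no group-wise variance estimator can restore the chi-squared permutation limit. Finally, we construct a permutation test that needs no assumption on the pooled distribution. It is finitely exact under exchangeability and asymptotically agrees with the Wald-type test. For densities that are Lipschitz near their own medians, the agreement is uniform over all main and interaction shifts.

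## 1 Introduction

Median survival times are a standard summary of time-to-event trials. In a factorial trial, their contrasts define main and interaction effects that keep their meaning under non-proportional hazards. Ditzhaus, Dobler and Pauly (2021), henceforth DDP, test such contrasts by permuting a Wald-type statistic. Like other studentized permutation tests (Neuhaus, 1993; Janssen, 1997; Chung and Romano, 2013; Pauly et al., 2015), their test is exact for exchangeable data and asymptotically correct in heterogeneous models.

The chi-squared version of the test only requires each group to be regular at its own median. The permutation version also requires regularity at the median of the *pooled* Kaplan–Meier curve. Conditions of this kind are customary. Chung and Romano (2013) assume asymptotic linearity under the mixture distribution and regard this as a weak assumption. Ditzhaus, Fried and Pauly (2021) assume a positive mixture density at the pooled quantiles.

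However, the pooled median does not enter the hypothesis, and factorial designs tend to put it in an unfavourable place. In a balanced design with a strong two-level factor, it lies in the valley between two clusters of observations, whichever effect is being tested. Under unequal censoring it can differ from the group medians even if these all coincide. To our knowledge, it has not been asked what the test does when the pooled condition fails, or whether a permutation test can do without it.

This paper answers both questions. We show that the type-1 error can approach one, and we find the threshold at which the test becomes inconsistent. This threshold depends on a tuning parameter that is irrelevant in the regular theory. The usual remedy, a better studentization of each median, cannot restore the chi-squared limit. A statistic that uses information across groups does restore it, and yields the guarantees of DDP with their pooled assumption deleted.

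Several ingredients have precedents. Non-regular sample quantiles are known to behave like monotone transforms of normal variables (Smirnov, 1952; Knight, 1998), and Lemma 2 below is a permutation counterpart for censored data. The permutation martingale behind it goes back to Neuhaus (1993). Comparing permuted data with a sample from the mixture is an idea of Chung and Romano (2013). Our modified statistic follows Brookmeyer and Crowley (1982) in comparing the groups at one common time point. That main effects can invalidate a test of interaction is known, through a different mechanism, for the rank transform (Thompson, 1991).

Section 2 fixes the model and recalls the existing results. Section 3 studies the test of DDP without the pooled assumption, and Section 4 introduces the modified test. Section 5 works out an additive $2\times2$ example, and Section 6 closes with a discussion. The appendix contains the proofs.

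## 2 Factorial survival set-up

Consider $k\ge2$ groups with mutually independent survival and censoring times
$$T_{ij}\sim S_i,\qquad C_{ij}\sim G_i,\qquad i=1,\dots,k,\quad j=1,\dots,n_i .$$
The survival function $S_i$ has density $f_i$ and median $m_i$. We observe $X_{ij}=T_{ij}\wedge C_{ij}$ and $\delta_{ij}=1\{X_{ij}=T_{ij}\}$, and write $\mathbf X$ for all $n=\sum n_i$ pairs. A choice of all $S_i$ and $G_i$ is called a *configuration*. The null hypothesis is $\mathcal H_0:\mathbf H\mathbf m=\mathbf 0$, where $\mathbf H$ has rank $r\ge1$ and $\mathbf H\mathbf 1=\mathbf 0$.

**Assumption 1.** Each $S_i$ is differentiable at $m_i$ with derivative $-f_i(m_i)<0$, and $G_i(m_i)>0$.

**Assumption 2.** We have $n_i=\kappa_in+O(\sqrt n)$ with $\kappa_i>0$.

Let $Y_i$ be the at-risk process and $\widehat S_i$ the Kaplan–Meier estimator of group $i$. Put $\widehat S_i^{-1}(u)=\inf\{t:\widehat S_i(t)\le u\}$, $\widehat m_i=\widehat S_i^{-1}(1/2)$ and
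$$\widehat\Lambda_i(t)=\sum_{X_{ij}\le t}\frac{\delta_{ij}}{Y_i(X_{ij})},\qquad V_i(t)=\sum_{X_{ij}\le t}\frac{\delta_{ij}}{Y_i(X_{ij})^2},\qquad Q_i(a)=\widehat S_i^{-1}\Big(\frac{1-a\sqrt{V_i(\widehat m_i)}}2\Big).$$
For a tuning parameter $\gamma\in(0,1)$, let $z=\Phi^{-1}(1-\gamma/2)$. Building on McKean and Schrader (1984), DDP estimate the standard error of $\widehat m_i$ by
$$s_i=\frac{Q_i(z)-Q_i(-z)}{2z}\quad\text{(two-sided)}\qquad\text{or}\qquad s_i=\frac{Q_i(0)-Q_i(-z)}{z}\quad\text{(one-sided)}.$$
They name $\gamma=5\%$ and $10\%$ as the usual choices, simulate with $\gamma=10\%$, and recommend the one-sided estimator. In weighted least squares form, their Wald-type statistic is
$$W_n=\min_{\boldsymbol\mu\in\ker\mathbf H}\ \sum_{i=1}^k\frac{(\widehat m_i-\mu_i)^2}{s_i^2}.\tag{1}$$

We use the following results of DDP (Proposition 1, Lemma 1, and Theorem 1 with its proof), which hold under Assumption 1 whenever $n_i/n\to\kappa_i>0$. Each $\sqrt{n_i}(\widehat m_i-m_i)$ is asymptotically $N(0,\sigma_i^2)$, where $\sigma_i^2>0$ is the limit of $n_iV_i(m_i)/(2f_i(m_i))^2$, and $n_is_i^2\to\sigma_i^2$ in probability. Under $\mathcal H_0$, $W_n$ is asymptotically $\chi^2_r$. Under a fixed alternative, $W_n/n$ has a positive limit. Hence $\varphi_n=1\{W_n>\chi^2_{r;\alpha}\}$ is consistent and has asymptotic level $\alpha$.

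A superscript $\pi$ marks quantities computed after a uniformly random permutation of the group labels. The permutation test is $\varphi_n^\pi=1\{W_n>c_\alpha^\pi\}$, where $c_\alpha^\pi$ is the $(1-\alpha)$-quantile of $W_n^\pi$ given $\mathbf X$. The pooled Kaplan–Meier estimator $\widehat S$ converges, uniformly on $[0,\tau]$ whenever $y(\tau)>0$, to
$$S(t)=\exp\Big(-\int_0^t\frac{\sum_i\kappa_iG_i(u)f_i(u)}{y(u)}\,du\Big),\qquad y=\sum_i\kappa_iG_iS_i .$$
DDP prove that $\varphi_n^\pi$ is consistent and has asymptotic level $\alpha$ under one further condition.

**Assumption 3.** At $m=S^{-1}(1/2)$ we have $\sum_if_i(m)>0$ and $\min_iG_i(m)>0$, and all $f_i$ and $G_i$ are continuous near $m$.

## 3 The permutation test without the pooled assumption

Assumption 2 is in force throughout this section. Let $\mathcal P$ be the class of configurations that satisfy Assumption 1, have bounded densities, and satisfy $S(\tau)<1/2$ and $y(\tau)>0$ for some $\tau$. The last condition follows from Assumption 3. It ensures that $W_n^\pi$ is defined with probability tending to one, so conventions for non-existing quantiles play no role.

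### 3.1 Type-1 error

**Theorem 1.** There is a configuration in $\mathcal P$ with $m_1=\dots=m_k$ such that
$$\limsup_{n\to\infty}E(\varphi_n^\pi)=1$$
for every $\mathbf H$, all $\alpha,\gamma\in(0,1)$ and both variance estimators.

This configuration does not depend on $n$, and the chi-squared test has limiting level $\alpha$ under it. Its density is irregular at the pooled median. Section 5 shows that, for a customary $\gamma$, a plain gap is enough.

### 3.2 Consistency

Let $\boldsymbol\zeta\sim N(\mathbf 0,\operatorname{diag}(1/\kappa_i)-\mathbf 1\mathbf 1')$. For $\mathbf x\in\mathbb R^k$ define
$$R(\mathbf x)=\{i:x_i>z/\sqrt{\kappa_i}\},\qquad L(\mathbf x)=\begin{cases}\{i:x_i<-z/\sqrt{\kappa_i}\}&\text{(two-sided)},\\ \{i:x_i<0\}&\text{(one-sided)}.\end{cases}$$
Let $\mathcal E$ be the set of $\mathbf x$ for which no $\boldsymbol\mu\in\ker\mathbf H$ equals $0$ on $L(\mathbf x)$ and $1$ on $R(\mathbf x)$. Put
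$$p(\xi)=P(\boldsymbol\zeta+\xi\mathbf 1\in\mathcal E),\qquad p^*=\sup_{\xi\in\mathbb R}p(\xi).$$

To interpret this, suppose that the pooled data have a gap at their median. Then $L$ and $R$ are the permuted groups whose confidence intervals lie entirely to the left and to the right of the gap. These groups report small standard errors, and on $\mathcal E$ their medians contradict $\mathcal H_0$.

**Theorem 2.**

(a) If $p^*<\alpha$, then $E(\varphi_n^\pi)\to1$ for every alternative in $\mathcal P$.

(b) If $p^*>\alpha$, then $\limsup_nE(\varphi_n^\pi)<1$ for some alternative in $\mathcal P$ with piecewise constant densities.

**Corollary 1.** Consider the hypothesis $m_1=\dots=m_k$ with $\kappa_i=1/k$.

(a) For $k=2$, we have $p^*=2\Phi(-\sqrt2\,z)$ for the two-sided estimator and $p^*=2\Phi(-z/\sqrt2)$ for the one-sided estimator.

(b) For $\gamma=10\%$ and $\alpha=5\%$, the test with the one-sided estimator is inconsistent on $\mathcal P$ for every $k\ge2$.

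For two samples and $\alpha=5\%$, consistency is thus lost at $\gamma\approx16.6\%$ with the two-sided estimator, but already at $\gamma\approx0.56\%$ with the one-sided estimator.

### 3.3 Other variance estimators

One might attribute these failures to the interval-based estimators and turn to a bootstrap or kernel estimator. The next result covers all such choices at once.

**Theorem 3.** Let $r=1$. There is a null configuration in $\mathcal P$, with piecewise constant densities, with the following property. If each $s_i$ in (1) is replaced by an arbitrary positive measurable function of the $i$th sample, which may depend on $i$ and $n$, then
$$\liminf_{n\to\infty}P\big(W_n^\pi\notin[n^{-1/4},n^{1/4}]\big)>0 .$$
In particular, the permutation distribution does not converge to $\chi_1^2$. For the main effects and the interaction in a balanced $2\times2$ layout, the configuration can be chosen without censoring.

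## 4 A modified permutation test

In view of Theorem 3, we let the groups share information. Fix $h>0$ and put $h_n=hn^{-1/3}$ and $\bar\Lambda=\sum_i(n_i/n)\widehat\Lambda_i$. Let $\widehat\tau$ be the $\lfloor n-n^{3/4}\rfloor$th smallest observed time, and define
$$\bar t=\widehat\tau\wedge\inf\{t:\bar\Lambda(t)\ge\log2\},\qquad t^\circ=\inf\{t\ge0:\bar\Lambda(t)\ge\bar\Lambda(\bar t)-h_n\}.$$
With $D_i=\widehat\Lambda_i(\bar t)-\bar\Lambda(\bar t)$ and $\Delta_i=\widehat\Lambda_i(\bar t)-\widehat\Lambda_i(t^\circ)$, set
$$B_n=\min_{\boldsymbol\mu\in\ker\mathbf H}\sum_{i=1}^k\frac{(D_i-\Delta_i\mu_i)^2}{V_i(\bar t)},\qquad \widetilde W_n=\begin{cases}B_n&\text{if }\max_i|D_i|\le h_n,\\ W_n&\text{otherwise}.\end{cases}$$
If the required statistic is undefined, let $\widetilde W_n=0$. The test $\widetilde\varphi_n^\pi$ rejects when $\widetilde W_n$ exceeds the $(1-\alpha)$-quantile of its permutation distribution.

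The statistic $B_n$ depends only on ranks and censoring indicators, so a gap in time cannot affect it. It is used when the groups reach their medians at nearly the same time, as permuted groups typically do. For the original groups in that situation, the $\Delta_i$ estimate the hazard rates up to a common factor, and $B_n$ reproduces $W_n$. Like any permutation test, $\widetilde\varphi_n^\pi$ keeps its level for exchangeable data, and its randomized version is exact.

**Theorem 4.** In place of Assumption 2, suppose only that $\liminf_n n_i/n>0$ for all $i$.

(a) For every $c>0$,
$$\sup_x\big|P(\widetilde W_n^\pi\le x\mid\mathbf X)-P(\chi^2_r\le x)\big|\to0,$$
uniformly over all data sets that contain at least $cn$ events and in which no event time is tied with another observation.

(b) Under Assumption 1, $P(\widetilde\varphi_n^\pi\ne\varphi_n)\to0$. Hence $\widetilde\varphi_n^\pi$ has asymptotic level $\alpha$, is consistent, and has the same limiting power as $\varphi_n$ against contiguous alternatives.

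(c) Suppose in addition that each $f_i$ is Lipschitz near $m_i$. Let $P_{\boldsymbol\theta}$ be the model in which the survival and censoring times of group $i$ are shifted by $\theta_i$. Then
$$\sup_{\boldsymbol\theta\in[0,\infty)^k}P_{\boldsymbol\theta}(\widetilde\varphi_n^\pi\ne\varphi_n)\to0 .$$
In particular, the type-1 error converges to $\alpha$ uniformly over all shifts for which $\mathcal H_0$ holds.

Part (a) involves no sampling model. It does not even require the pooled Kaplan–Meier curve to reach $1/2$.

## 5 Illustrative example

Consider an uncensored $2\times2$ layout in which only factor $B$ has an effect:
$$T_{abj}=\ell\cdot1\{b=2\}+\varepsilon_{abj}.$$
The errors are i.i.d. They are either uniform on $(0,1)$, with a fixed $\ell>1$, or standard exponential, with $\ell=\ell_n$ and $\ell_n/\log n\to\infty$. Each cell with $b=1$ has $n/4-d\sqrt n/2+O(1)$ subjects, and each other cell has $n/4+d\sqrt n/2+O(1)$. We test for no interaction, or for no main effect of $A$, at level $\alpha=5\%$. Both hypotheses are true, and $W_n$ does not depend on $\ell$.

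**Proposition 1.**

(a) If $d=0$, then $\limsup_nE(\varphi_n^\pi)$ is at most $2\Phi(-2z)$ for the two-sided and at most $2\Phi(-\sqrt2\,z)$ for the one-sided estimator.

(b) If $\gamma=5\%$ and $d=z$, then $E(\varphi_n^\pi)\to1$ for both estimators.

(c) If $\gamma=10\%$ and $d=1.95$, then $\liminf_nE(\varphi_n^\pi)\ge0.54$ for both estimators.

For $\gamma=10\%$, the bounds in (a) are about $0.1\%$ and $2\%$. The underlying bound on the critical value is unaffected by cell shifts of order $n^{-1/2}$. Where the chi-squared test has local power $80\%$, the permutation test with the two-sided estimator therefore has at most $32\%$. Parts (b) and (c) show that a vanishing relative imbalance turns this conservative test into a grossly liberal one. By Theorem 4(c), the modified test has limiting level $5\%$ in all these cases.

## 6 Summary and discussion

The Wald-type statistic is invariant under nuisance main effects, but its permutation distribution is not. That distribution is determined by the shape of the pooled quantile curve within $O(n^{-1/2})$ of the level $1/2$. Assumption 3 makes this shape linear. Other shapes can drive the critical value to zero or make it of order $n$, and changing the group-wise studentization does not restore the chi-squared limit. The modified test removes the dependence on the pooled shape without a first-order loss of power.

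Some points remain open. Theorem 2 does not decide the boundary case $p^*=\alpha$. Theorem 3 concerns single contrasts and the whole permutation distribution, so it does not exclude a studentization tailored to one level $\alpha$. Finally, the results are asymptotic and we report no simulations. The choice of $h$ for small samples requires a numerical study.

## Appendix

### A Auxiliary results

Lemmas 1 and 2 concern deterministic data in which no event time is tied with another observation, and they need only $n_i/n\to\kappa_i>0$. They hold along every sequence of data sets satisfying their conditions, and hence uniformly over such data sets. They therefore apply to random data that satisfy the conditions with probability tending to one. For random data, $o_P$ refers to the joint law of data and permutation. By Markov's inequality, an event of vanishing joint probability has conditional probability $o_P(1)$ given $\mathbf X$.

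Order the pooled observations by time, let $\delta_l$ be the $l$th censoring indicator, and put
$$Y_l=n-l+1,\qquad l^*=\lfloor n-n^{3/4}\rfloor,\qquad \Lambda(l)=\sum_{j\le l}\frac{\delta_j}{Y_j},\qquad V(l)=\sum_{j\le l}\frac{\delta_j}{Y_j^2}.$$
We also view $\widehat\Lambda_i^\pi$ and $V_i^\pi$ as functions of the index $l$, and write $M_i=\widehat\Lambda_i^\pi-\Lambda$.

**Lemma 1.** Let $l_n\le l^*$ be deterministic, with $c\le\Lambda(l_n)\le3/4$ for a fixed $c>0$. Put $v=V(l_n)$, $\zeta_{ni}=-M_i(l_n)/\sqrt v$ and $J_n=\{l\le l^*:|\Lambda(l)-\Lambda(l_n)|\le n^{-1/3}\}$. Then:

(i) $\max\{|M_i(l)|:l\le l^*,\ \Lambda(l)\le1\}=O_P(n^{-3/8})$;

(ii) $\boldsymbol\zeta_n$ converges in distribution to $\boldsymbol\zeta$;

(iii) uniformly in $l\in J_n$, $M_i(l)=-\sqrt v\,(\zeta_{ni}+o_P(1))$ and $V_i^\pi(l)=v\,(\kappa_i^{-1}+o_P(1))$.

*Proof.* Reveal the group labels in the order of the observations. Let $Y_{li}$ count the indices $j\ge l$ with label $i$. Hoeffding's (1963) inequality for sampling without replacement gives
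$$P(|Y_{li}/Y_l-n_i/n|>\epsilon)\le2\exp(-2\epsilon^2n^{3/4}),\qquad l\le l^* .$$
By a union bound, $Y_{li}/Y_l\to\kappa_i$ in probability, uniformly in $l\le l^*$. We may thus stop all processes before the first $l$ at which some $Y_{li}<\kappa_iY_l/2$.

Given the past, observation $l$ has label $i$ with probability $Y_{li}/Y_l$. So the $M_i$ are martingales with increments $O(n^{-3/4})$. The conditional covariance of the $l$th increments of $M_i$ and $M_{i'}$ is
$$\delta_l\Big(\frac{1\{i=i'\}}{Y_{li}Y_l}-\frac1{Y_l^2}\Big).$$
Since $V(l)\le n^{-3/4}\Lambda(l)$, Doob's inequality gives (i). Since $v\ge c/n$, the increments are $o(\sqrt v)$. The predictable covariation at $l_n$, divided by $v$, converges to the covariance of $\boldsymbol\zeta$. The martingale central limit theorem gives (ii).

Over $J_n$, the function $V$ varies by at most $2n^{-1/3}n^{-3/4}=o(v)$, so Doob's inequality gives the first half of (iii). Finally, $V_i^\pi(l)$ has compensator $\sum_{j\le l}\delta_j/(Y_{ji}Y_j)=V(l)(\kappa_i^{-1}+o_P(1))$. Up to the end of $J_n$, its martingale part has variance $O(n^{-3/2}v)=o(v^2)$. ∎

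**Lemma 2.** Suppose that, for a fixed $\epsilon>0$, $\widehat S$ reaches $1/2-\epsilon$ while at least $\epsilon n$ subjects are at risk. Let $l_n$ be the index of the pooled median, define $v$ and $\boldsymbol\zeta_n$ as in Lemma 1, and put
$$q_n(x)=\widehat S^{-1}\big((1-x\sqrt v)/2\big).$$
Then $nv$ is bounded away from $0$ and $\infty$, and for every fixed $a$,
$$Q_i^\pi(a)=q_n\big(\zeta_{ni}+a/\sqrt{\kappa_i}+o_P(1)\big).\tag{2}$$

*Proof.* Up to the end of $J_n$, all pooled and permuted risk sets are of order $n$, with probability tending to one. On this range, $-\log\widehat S=\Lambda+O(1/n)$ and $-\log\widehat S_i^\pi=\widehat\Lambda_i^\pi+O_P(1/n)$. In particular $\Lambda(l_n)=\log2+O(1/n)$, which gives the order of $v$. By Lemma 1(iii),
$$\widehat S_i^\pi=\widehat S+\tfrac12\sqrt v\,(\zeta_{ni}+o_P(1))\qquad\text{uniformly on }J_n.$$
On $J_n$, the curve $\widehat S$ ranges over a distance of order $n^{-1/3}\gg\sqrt v$ on both sides of $1/2$. Hence, with probability tending to one, $\widehat m_i^\pi$ has its index in $J_n$, so that $V_i^\pi(\widehat m_i^\pi)=v(\kappa_i^{-1}+o_P(1))$. The index of $Q_i^\pi(a)$ then lies in $J_n$ as well. Inverting the display places $Q_i^\pi(a)$ between the two values $q_n(\zeta_{ni}+a/\sqrt{\kappa_i}\pm\eta_n)$, where $\eta_n=o_P(1)$. It is a pooled event time, and $q_n$ attains every event time between any two of its values. This proves (2). ∎

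Suppose that no event is observed in $(t_-,t_+)$, and put $\xi_n=(2\widehat S(t_-)-1)/\sqrt v$. Then $q_n(x)\le t_-$ if and only if $x+\xi_n\le0$. The coordinates of $\boldsymbol\zeta$ have bounded densities. So (2) shows that, with probability tending to one,
$$Q_i^\pi(a)\le t_-\iff\zeta_{ni}+\xi_n+a/\sqrt{\kappa_i}<0.\tag{3}$$
Moreover, $\mathcal E$ is a finite union of rectangles, and the distribution function of $\boldsymbol\zeta_n$ converges uniformly to a continuous limit. Hence $p(\cdot)$ is continuous and
$$P(\boldsymbol\zeta_n+\xi_n\mathbf 1\in\mathcal E\mid\mathbf X)=p(\xi_n)+o_P(1).\tag{4}$$

**A family of null configurations.** Write $\kappa=\kappa_1$ and
$$\rho=\frac{(1-\kappa/4)(1-\kappa/2)}{1-5\kappa/8}=1-\frac{\kappa(1-\kappa)}{8-5\kappa}\in\Big(\frac{11}{12},1\Big),\qquad u_0=\frac1{2\rho},\qquad\eta=\frac{u_0-1/2}2 .$$
Let $\Gamma$ be a nondecreasing function that vanishes on $(-\infty,-\eta]$ and is constant on $[\eta,\infty)$. Put
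$$\psi(u)=11/4-u+\Gamma(u_0-u),\qquad 0<u\le3/4 .$$
The configuration $\mathcal M(\Gamma)$ generates each survival time from a uniform variable $U$ on $(0,1)$:

- If $U\le3/4$, then $T=\psi(U)\ge2$ in every group.
- If $U>3/4$, then $T=4(1-U)$ in group 1 and $T=1+4(1-U)$ in the other groups.

In group 1, the censoring time equals $1$ with probability $1/2$. There is no other censoring. All densities are bounded by $1$, and they equal $1$ near the common median $\psi(1/2)$. Thus Assumption 1 and $\mathcal H_0$ hold.

**Lemma 3.** The configuration $\mathcal M(\Gamma)$ belongs to $\mathcal P$. The variables $\xi_n=(2\widehat S(\psi(u_0))-1)/\sqrt v$ are tight, and $\liminf_nP(\xi_n\in I)>0$ for every nonempty open interval $I$. There is a constant $\beta>0$ such that
$$Q_i^\pi(a)=\psi\Big(u_0-\frac\beta{\sqrt n}\big(\zeta_{ni}+\xi_n+a/\sqrt{\kappa_i}+o_P(1)\big)\Big).\tag{5}$$

*Proof.* Let $N_1$, $N_2$ and $N_3$ count the events in $(0,1)$, the censored observations, and the events in $(1,2)$. By Assumption 2,
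$$\widehat S(2)=\Big(1-\frac{N_1}n\Big)\Big(1-\frac{N_3}{n-N_1-N_2}\Big)=\frac{3\rho}4+O_P(n^{-1/2}).$$
Given these counts, the remaining $N=n-N_1-N_2-N_3$ subjects have i.i.d. values $U$, uniform on $(0,3/4)$. If $F_N(u)$ is the fraction of these values below $u$, then $\widehat S(\psi(u))=\widehat S(2)F_N(u)$. Thus $S(\psi(u))=\rho u$, and the configuration lies in $\mathcal P$.

By the Glivenko–Cantelli theorem, $nv$ tends to a constant $v_0>0$. Up to $o_P(1)$, the variable $\xi_n$ is a tight function of $(N_1,N_2,N_3)$ plus a positive multiple of $\sqrt N(F_N(u_0)-4u_0/3)$. Given the counts, the second term is asymptotically normal and nondegenerate. This proves both claims about $\xi_n$.

Asymptotic equicontinuity of the uniform empirical process gives, uniformly for bounded $w$,
$$\widehat S\big(\psi(u_0-w/\sqrt n)\big)=\tfrac12(1+\xi_n\sqrt v)-\rho w/\sqrt n+o_P(n^{-1/2}).$$
Inverting this relation and applying (2) yields (5) with $\beta=\sqrt{v_0}/(2\rho)$. ∎

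### B Proof of Theorem 1

Choose $a_j>0$ with $\sum_{l>j}a_l\le a_je^{-3j^2}$. For a sample size $\nu_j$, let $[x]_j$ denote $x$ truncated to $[-j,j]$, and define the nondecreasing Lipschitz function
$$\Gamma_j(u)=a_j\big(1-\exp(-j[u\sqrt{\nu_j}]_j-j^2)\big).$$
Choose $\nu_1<\nu_2<\dots$ recursively, so large that $j/\sqrt{\nu_j}<\eta$ and
$$\Big(1+\sum_{l<j}\operatorname{Lip}(\Gamma_l)\Big)\frac j{\sqrt{\nu_j}}\le a_je^{-3j^2}.$$
We use $\mathcal M(\Gamma)$ with $\Gamma=\sum_j\Gamma_j$.

As $x$ ranges over $[-j,j]$, the terms of $\psi(u_0-x/\sqrt{\nu_j})$ other than $\Gamma_j$ vary by $O(a_je^{-3j^2})$ in total. Since $e^{-jx-j^2}\ge e^{-2j^2}$ on this range, there are constants $b_j$ with
$$\psi(u_0-x/\sqrt{\nu_j})=b_j-a_je^{-jx-j^2}\big(1+O(e^{-j^2})\big)\qquad\text{uniformly in }|x|\le j.$$

Now let $n=\nu_j$. By (5), $\widehat m_i^\pi$ and $Q_i^\pi(-z)$ are the values of this function at tight arguments $x_i$ and $x_i'$, where $x_i-x_i'\to\beta z/\sqrt{\kappa_i}>0$ in probability. Therefore
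$$\frac{b_j-\widehat m_i^\pi}{\widehat m_i^\pi-Q_i^\pi(-z)}=\frac1{(1+o_P(1))e^{j(x_i-x_i')}-1}=o_P(1).$$
Both estimators satisfy $s_i^\pi\ge(\widehat m_i^\pi-Q_i^\pi(-z))/(2z)$. Taking $\boldsymbol\mu=b_j\mathbf 1$ in (1) gives $W_n^\pi=o_P(1)$, and hence $c_\alpha^\pi=o_P(1)$, along $(\nu_j)$. As $W_n$ is asymptotically $\chi_r^2$, the rejection probability tends to one along this sequence. ∎

### C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(a).* Since $W_n/n$ has a positive limit, it suffices to show that $c_\alpha^\pi=o_P(n)$.

We first find $c>0$ such that
$$P(s_i^\pi\ge c/\sqrt n)\to1.\tag{6}$$
By (2), the interval $[Q_i^\pi(-z),Q_i^\pi(0)]$ lies in $[0,\tau]$ and carries pooled Kaplan–Meier mass at least $z\sqrt v/4$, with probability tending to one. The jumps of $\widehat S$ on $[0,\tau]$ are $O(1/n)$. So the interval contains at least $c_1\sqrt n$ events, for a constant $c_1>0$.

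Let $b$ bound the densities, and cover $[0,\tau]$ by $O(\sqrt n)$ consecutive intervals of length $c_2/\sqrt n$. By the Chernoff bound, with probability tending to one none of them contains more than $2bc_2\sqrt n$ events. If $4bc_2<c_1$, it follows that $Q_i^\pi(0)-Q_i^\pi(-z)\ge c_2/\sqrt n$. This proves (6).

Write $\{S=1/2\}=[t_-,t_+]$. Almost surely, no event is observed in $(t_-,t_+)$. By uniform consistency of $\widehat S$ and (2), every $Q_i^\pi(a)$ is within $o_P(1)$ of $t_-$ or $t_+$. If $t_-=t_+$, take $\boldsymbol\mu=t_-\mathbf 1$ in (1). Then (6) gives $W_n^\pi=o_P(n)$, as required.

Let $t_-<t_+$ and $\mathbf x=\boldsymbol\zeta_n+\xi_n\mathbf 1$. By (3), the following hold outside an event of vanishing probability:

- $\widehat m_i^\pi=t_-+o_P(1)$ for $i\in L(\mathbf x)$;
- $\widehat m_i^\pi=t_++o_P(1)$ for $i\in R(\mathbf x)$;
- $s_i^\pi\ge(t_+-t_-)/(2z)$ for all other $i$.

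If $\mathbf x\notin\mathcal E$, some $\boldsymbol\mu\in\ker\mathbf H$ equals $t_-$ on $L(\mathbf x)$ and $t_+$ on $R(\mathbf x)$, and it can be taken from a fixed finite set. With this choice in (1), the terms from $L\cup R$ are $o_P(n)$ by (6), and the others are $O_P(1)$. By (4), for each $\epsilon>0$,
$$P(W_n^\pi>\epsilon n\mid\mathbf X)\le p^*+o_P(1).$$
Since $p^*<\alpha$, we obtain $P(c_\alpha^\pi\le\epsilon n)\to1$. ∎

*Proof of Theorem 2(b).* Start from $\mathcal M(\Gamma)$ with $\Gamma(u)=1\{u>0\}$. It has a gap from $t_-=\psi(u_0)$ to $t_+=t_-+1$. Let $\mathbf x=\boldsymbol\zeta_n+\xi_n\mathbf 1$. By (5), the groups in $L(\mathbf x)$ and $R(\mathbf x)$ have medians $t_-+o_P(1)$ and $t_++o_P(1)$, respectively, and standard errors $\beta(n\kappa_i)^{-1/2}(1+o_P(1))$.

For $\mathbf x\in\mathcal E$, the vector equal to $t_-$ on $L$ and $t_+$ on $R$ has positive distance from the restriction of $\ker\mathbf H$ to $L\cup R$. There are finitely many pairs $(L,R)$. Hence there is $c_0>0$ such that $W_n^\pi\ge c_0n$ on $\{\mathbf x\in\mathcal E\}$, apart from an event of vanishing probability.

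Choose an open interval $I$ with $\inf_Ip>\alpha$. By (4), $c_\alpha^\pi\ge c_0n$ on $\{\xi_n\in I\}$, again apart from an event of vanishing probability. Lemma 3 gives
$$\liminf_nP(c_\alpha^\pi\ge c_0n)>0.\tag{7}$$

Now pick a group whose column of $\mathbf H$ is nonzero, and add $\theta>0$ to those of its survival times that have $U<u_0-\eta$. This raises its median by $\theta$ and produces an alternative in $\mathcal P$. Events and risk sets before time $\psi(u_0-\eta)$ are unchanged. By (5), they determine $W_n^\pi$ with probability tending to one, so (7) persists. On the other hand, $W_n/n$ converges to a constant multiple of $\theta^2$, which is below $c_0$ for small $\theta$. ∎

*Proof of Corollary 1.* Here $\mathbf x\in\mathcal E$ if and only if both $L(\mathbf x)$ and $R(\mathbf x)$ are nonempty. For $k=2$ we have $\boldsymbol\zeta=(Z,-Z)'$ with $Z\sim N(0,1)$. The event $\boldsymbol\zeta+\xi\mathbf 1\in\mathcal E$ is
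$$|Z|>\sqrt2\,z+|\xi|\quad\text{(two-sided)},\qquad|Z|>\max(\xi,\sqrt2\,z-\xi)\quad\text{(one-sided)}.$$
Its probability is largest at $\xi=0$ and $\xi=z/\sqrt2$, respectively. This proves (a), and for $\gamma=10\%$ the one-sided value exceeds $0.24$.

For $k\ge3$ and the one-sided estimator, take $\xi=0$. Since $\sum_i\zeta_i=0$, the set $L$ is nonempty whenever $R$ is. The $\zeta_i$ are negatively correlated with variance $k-1$, so Slepian's inequality gives
$$p^*\ge P\big(\max_i\zeta_i>z\sqrt k\big)\ge1-\Phi\big(z\sqrt{k/(k-1)}\big)^k .$$
The right side increases in $k$, and it exceeds $0.064$ for $k=3$ and $\gamma=10\%$. Theorem 2(b) now gives (b). ∎

### D Proof of Theorem 3

We again use $\mathcal M(\Gamma)$ with $\Gamma(u)=1\{u>0\}$. Let $P_n$ be the unconditional law of the permuted sample. Let $\bar P_n$ be the law of $n$ i.i.d. observations from the mixture of the groups with weights $n_i/n$. We first show that these sequences are mutually contiguous.

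Divide the observations into five types: events in $(0,1)$, censored observations, events in $(1,2)$, events between time $2$ and the gap, and events after the gap. Let $N_1,\dots,N_5$ be their totals. Given its type, the law of an observation does not depend on its group. Given the totals, the types are arranged uniformly at random under both $P_n$ and $\bar P_n$. So the two laws have the same conditional distribution given the totals.

Under $\bar P_n$ the totals are multinomial. Under $P_n$ they have the same mean and are generated successively as
$$N_1\sim\mathrm{Bin}(n_1,\tfrac14),\quad N_2\sim\mathrm{Bin}(n_1-N_1,\tfrac12),\quad N_3\sim\mathrm{Bin}(n-n_1,\tfrac14),\quad N_4\sim\mathrm{Bin}(N,1-\tfrac43u_0),$$
where $N=n-N_1-N_2-N_3$. By the local de Moivre–Laplace theorem, both mass functions of $(N_1,\dots,N_4)$ lie between positive multiples of $n^{-2}$ on each ball of radius $K\sqrt n$ around the mean. For large $K$, this ball carries nearly all the mass under both laws. Mutual contiguity follows.

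By (5), under $P_n$ each median is within $O_P(n^{-1/2})$ of an edge of the gap, and it falls on either side with probability bounded away from zero. By contiguity, both facts also hold under $\bar P_n$, where the groups are independent.

Let $\mathbf c$ be a nonzero row of $\mathbf H$ and $I=\{i:c_i\ne0\}$. The statistic is
$$W=(\mathbf c'\widehat{\mathbf m})^2\Big/\sum_{i\in I}c_i^2s_i^2 .$$
Suppose that $P_n(W\notin[n^{-1/4},n^{1/4}])\to0$ along a subsequence. Then the same holds under $\bar P_n$. Put $A_i=\{s_i>n^{-1/4}\}$ for $i\in I$.

If all medians in $I$ lie on the same side of the gap, the numerator is $O_P(1/n)$ because $\mathbf c'\mathbf 1=0$. If $A_i$ occurs as well, then $W=O_P(n^{-1/2})$. So the intersection of these two events has vanishing probability. By independence, the probability that $A_i$ occurs and $\widehat m_i$ lies on a given side tends to zero. Adding the two sides gives $\bar P_n(A_i)\to0$ for every $i\in I$.

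Hence, with probability bounded away from zero, no $A_i$ occurs and exactly one median in $I$ lies to the right of the gap. On this event the numerator is bounded away from zero, up to $o_P(1)$, and $W$ is at least of order $n^{1/2}$. This is a contradiction.

For the balanced $2\times2$ layout, choose a factor whose main effect is not the one being tested. At its two levels, mix the uniform laws on $(0,1)$ and $(2,3)$ with weights $(3/4,1/4)$ and $(1/4,3/4)$, without censoring. This is a null configuration in $\mathcal P$ with two types. The total of the first type is a sum of two independent binomial variables, so its mass function is of exact order $n^{-1/2}$ within $K\sqrt n$ of its mean. The shift $\xi_n$ is tight, and (2) and (3) give the same two facts about the medians. The rest of the argument is unchanged. ∎

### E Proof of Theorem 4

By passing to subsequences, we may assume that $n_i/n\to\kappa_i>0$.

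*Proof of (a).* Take any sequence of admissible data sets. Each event adds at least $1/n$ to $\Lambda$, so $\Lambda(l^*)\ge c/2$ for large $n$. Let $l_n$ be the first index $l\le l^*$ with $\Lambda(l)\ge\log2$, or $l^*$ if there is none. Lemma 1 applies.

By Lemma 1(i), all $\widehat\Lambda_i^\pi$, and hence $\bar\Lambda^\pi$, differ from $\Lambda$ by $O_P(n^{-3/8})$ on $\{l\le l^*:\Lambda(l)\le1\}$. The jumps of $\Lambda$ there are at most $n^{-3/4}$. Consequently, the index $\bar l$ of $\bar t^\pi$ satisfies $\Lambda(\bar l)-\Lambda(l_n)=O_P(n^{-3/8})$, and
$$D_i^\pi=O_P(n^{-3/8})=o_P(h_n),\qquad\Delta_i^\pi=h_n+O_P(n^{-3/8})=h_n(1+o_P(1)).$$
With probability tending to one, we thus have $\widetilde W_n^\pi=B_n^\pi$ and $\bar l\in J_n$. Lemma 1(iii) gives
$$\frac{D_i^\pi}{\sqrt v}=-\zeta_{ni}+\sum_j\kappa_j\zeta_{nj}+o_P(1),\qquad\frac{V_i^\pi(\bar t^\pi)}v=\frac1{\kappa_i}+o_P(1).$$
Rescaling $\boldsymbol\mu$ and using $\mathbf 1\in\ker\mathbf H$, we see that $B_n^\pi$ converges in distribution to
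$$\min_{\boldsymbol\mu\in\ker\mathbf H}\sum_i\kappa_i(\zeta_i-\mu_i)^2 .$$
This expression does not change if an independent standard normal multiple of $\mathbf 1$ is added to $\boldsymbol\zeta$. The resulting vector has law $N(\mathbf 0,\operatorname{diag}(1/\kappa_i))$, so the limit is $\chi_r^2$. ∎

*Proof of (b) and (c).* Since $P(\delta_{i1}=1)\ge G_i(m_i)/2>0$, part (a) shows that the critical value converges in probability to $\chi^2_{r;\alpha}$, uniformly in the shifts. For (c), fix an arbitrary sequence of shifts and let $m_i$ denote the shifted medians. Statements about a single group are unaffected by its shift. We shall prove that
$$\widetilde W_n^{1/2}=W_n^{1/2}(1+o_P(1))+o_P(1).\tag{8}$$
This suffices. Indeed, every subsequence has a further subsequence along which $W_n$ either diverges or has a central or noncentral chi-squared limit, so $W_n$ puts no asymptotic mass at $\chi^2_{r;\alpha}$. We need to verify (8) only on the event $A=\{\max_i|D_i|\le h_n\}$.

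Let $\Lambda_i=-\log S_i$ and $\lambda_i=2f_i(m_i)$. Choose $b>0$ with $S_i(m_i+b)G_i(m_i+b)>0$ for all $i$. Up to time $m_i+b$, the risk set of group $i$ is of order $n$. On this range, apart from the shift, $\sqrt{n_i}(\widehat\Lambda_i-\Lambda_i)$ converges weakly to a continuous Gaussian process, and $n_iV_i$ converges uniformly to a continuous function (Andersen et al., 1993, Theorem IV.1.2). Since $\widehat\Lambda_i(\widehat m_i)=\log2+O_P(1/n)$, we obtain for every $K$
$$\widehat\Lambda_i(t)=\Lambda_i(t)-\lambda_i(\widehat m_i-m_i)+o_P(n^{-1/2})\qquad\text{uniformly in }|t-m_i|\le Kh_n.\tag{9}$$

With probability tending to one, $\widehat\Lambda_i(m_i+b)>\log2$ for all $i$ and $\widehat\tau\ge\max_i(m_i+b)$. Then $\bar\Lambda(\bar t-)\le\log2\le\bar\Lambda(\bar t)$. Some group $g$ has $\widehat\Lambda_g(\bar t-)\le\log2$. Thus $\bar t\le m_g+b$, and so $\widehat\Lambda_g(\bar t)\le\log2+O_P(1/n)$. There is also a group with $\widehat\Lambda_i(\bar t)\ge\log2$. On $A$, all $\widehat\Lambda_i(\bar t)$ are therefore within $3h_n$ of $\log2$. By (9) and monotonicity,
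$$\bar t-m_i=O_P(h_n)\qquad\text{on }A,\ \text{for all }i.\tag{10}$$

It follows that $\bar\Lambda(\bar t)=\log2+O_P(1/n)$ on $A$. Put $w=\bar t-t^\circ$. By (9), (10) and differentiability at the medians, on $A$ we have
$$w=\frac{h_n(1+o_P(1))}{\sum_j\kappa_j\lambda_j},\qquad\Delta_i=\lambda_iw(1+o_P(1)),\qquad\frac{\Delta_i^2}{w^2V_i(\bar t)}=\frac{1+o_P(1)}{s_i^2}.\tag{11}$$
We claim that, on $A$,
$$wD_i/\Delta_i=\bar t-\widehat m_i+o_P(n^{-1/2}).\tag{12}$$

In case (b) the medians are fixed. If they are not all equal, (10) gives $P(A)\to0$. If they are equal, averaging (9) over the groups gives $\bar t-m_i=O_P(n^{-1/2})$. Then $D_i=\lambda_i(\bar t-\widehat m_i)+o_P(n^{-1/2})$, and (12) follows from (11).

In case (c), the Lipschitz condition gives $\Lambda_i(t)=\log2+\lambda_i(t-m_i)+O(h_n^2)$ on the range in (9), and $h_n^2=o(n^{-1/2})$. Hence
$$D_i=\lambda_i(\bar t-\widehat m_i)+o_P(n^{-1/2}),\qquad\Delta_i=\lambda_iw+o_P(n^{-1/2}).$$
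As $(\bar t-\widehat m_i)/w=O_P(1)$ by (10), we again obtain (12).

Finally, rescaling $\boldsymbol\mu$ shows that
$$B_n=\min_{\boldsymbol\mu\in\ker\mathbf H}\sum_i\frac{\Delta_i^2}{w^2V_i(\bar t)}\Big(\frac{wD_i}{\Delta_i}-\mu_i\Big)^2 .$$
Thus $B_n^{1/2}$ and $W_n^{1/2}$ are both weighted distances to $\ker\mathbf H$. By (11), the weights agree up to a factor $1+o_P(1)$. By (12), the vectors agree up to a sign, the element $\bar t\,\mathbf 1$ of $\ker\mathbf H$, and $o_P(n^{-1/2})$. This proves (8). ∎

### F Proof of Proposition 1

Let $\mathbf c\in\{-1,1\}^4$ be the tested contrast, so that $W_n^\pi=(\mathbf c'\widehat{\mathbf m}^\pi)^2/\sum_i(s_i^\pi)^2$. With probability tending to one, a gap separates the two levels of $B$. Put $g=\ell-1$ for uniform errors and $g=\ell_n$ for exponential errors. The gap has length $g(1+o_P(1))$, and by (2) each $Q_i^\pi(a)$ is within $o_P(g)$ of one of its edges.

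Without censoring, $nv\to1$, and so $\xi_n\to2d$. Write $\mathbf Z_n=\boldsymbol\zeta_n/2$. By (3), with probability tending to one, $Q_i^\pi(a)$ lies to the right of the gap if and only if $Z_{ni}+d+a>0$. The limit $\mathbf Z$ of $\mathbf Z_n$ has coordinates of variance $3/4$ that sum to zero.

(a) Consider the event that the signs of $\mathbf Z_n$ equal $\mathbf c$ or $-\mathbf c$. Expanding $\mathbf Z$ in the three orthogonal contrasts shows that its limiting probability is
$$P(|N_1|>|N_2|+|N_3|)=\tfrac2\pi\arcsin\tfrac13>0.21,$$
where here $N_1,N_2,N_3$ are independent standard normal variables. On this event, the numerator of $W_n^\pi$ is $4g^2(1+o_P(1))$. Each two-sided standard error is at most $g(1+o_P(1))/(2z)$, so $W_n^\pi\ge4z^2-o_P(1)$. Of the one-sided standard errors, two are $o_P(g)$ and two are at most $g(1+o_P(1))/z$, so $W_n^\pi\ge2z^2-o_P(1)$. Since $0.21>\alpha$, the same lower bounds hold for $c_\alpha^\pi$. The claim follows because $W_n$ is asymptotically $\chi_1^2$.

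(b) Suppose that all medians lie to the right of the gap and some $Q_i^\pi(-z)$ lies to its left. Then the numerator is $o_P(g^2)$ and one standard error is of order $g$, so $W_n^\pi=o_P(1)$. For $d=z$, this event has limiting probability $P(-z<\min_iZ_i<0)$. Since $\min_iZ_i<0$ almost surely, its complement has probability at most $4\Phi(-2z/\sqrt3)<0.048$. Hence $c_\alpha^\pi=o_P(1)$, and the rejection probability tends to one.

(c) The limiting probability that some median lies to the left of the gap is at most $4\Phi(-2d/\sqrt3)<0.049$. Otherwise there are two cases. If some $Q_i^\pi(-z)$ lies to the left, then $W_n^\pi=o_P(1)$ as in (b). In the remaining case, all $Z_{ni}>z-d$ and all quantiles involved lie to the right.

Both error densities equal $1$ at their lower endpoint. Therefore $q_n(x)=\ell+(x+2d)/\sqrt n+o_P(n^{-1/2})$, uniformly on compact subsets of $(-2d,\infty)$. In the remaining case, (2) thus gives $W_n^\pi=(\mathbf c'\mathbf Z_n/2)^2+o_P(1)$. The number $\mathbf c'\mathbf Z/2$ is the sum of two coordinates of $\mathbf Z$, and also minus the sum of the other two. If all $Z_i>z-d$, its absolute value is below $2(d-z)$. We conclude that $c_\alpha^\pi\le4(d-z)^2+o_P(1)$, and
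$$\liminf_nE(\varphi_n^\pi)\ge2\Phi(-2(d-z))>0.54 .\qquad∎$$
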